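# On the Complexity of Quantized ReLU Networks with an Unknown Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized network stores an index for each weight and a codebook that turns indices into numbers. The approximation bounds of Ding, Liu, Xiong and Shi choose the codebook carefully and need it to be realized exactly. We show that the designer does not have to know it. Given a compact set $K$ of codebooks with $\lambda$ entries, every Lipschitz target can be approximated to any accuracy, by one list of indices for all of $K$, if and only if each codebook in $K$ has a positive entry, a negative entry and a non-integer entry. On the unit ball of $W^{n,\infty}([0,1]^d)$, the optimal number of weights is then $\Theta(\epsilon^{-d/n}/\log\lambda)$ for function-independent structures and $\Theta(\epsilon^{-d/n}/\log(1/\epsilon))$ for function-dependent ones. The asymptotic constants do not depend on $K$. We also determine where this robustness ends. Separate unknown codebooks for the layers cost a worst-case factor of $\Theta(\log(1/\epsilon))$, and separate unknown codebooks for the units destroy universality.

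## 1 Introduction

Weight quantization replaces the parameters of a network by short indices into a table of $\lambda$ values. Ding et al. (2019) proved that such networks remain universal. They approximate functions of $d$ variables and smoothness $n$ with $O(\lambda\log^{1+1/(\lambda-1)}(1/\epsilon)\,\epsilon^{-d/n})$ weights.

Their construction relies on the exact table entries. It subtracts by using $\frac12$ and $-\frac12$, and it builds other weights from long products of entries. A device whose levels are really $0.51$ and $-0.48$ breaks both steps. On analog hardware the levels are physical quantities, which the designer may know only roughly. This raises two questions:

- Must the codebook be known more and more precisely as $\epsilon\to0$?
- If not, how much uncertainty can be tolerated, and at what cost?

We show that the required knowledge does not grow at all. For example, one network of optimal size attains error $\epsilon$ for every codebook $(-b,a)$ with $a,b\in[0.01,0.99]$.

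The idea is to let the network calibrate itself. Removing the same unknown amount from two numbers preserves their difference, and repeating this step gives accurate subtraction. With subtraction, the network can run any computation up to an unknown scale. It then measures its own codebook and assembles an output of the right scale from its biases. Our contributions are as follows:

- We characterize the compact sets of codebooks on which universal approximation is possible.
- For all of them we prove matching upper and lower bounds on the number of weights. The upper bounds are smaller than those of Ding et al. for a known codebook.
- In fixed dimension, we make any given linearly quantized network independent of the codebook, at the cost of a constant factor and a polylogarithmic additive term.
- We prove a tight lower bound for per-layer codebooks and an impossibility result for per-unit codebooks.

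Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat function-independent and function-dependent structures. Section 6 studies the granularity of the codebook, and Section 7 discusses the results.

## 2 Related Works

**Quantized Neural Networks:** Ding et al. (2019) adapted the constructions of Yarotsky (2017) to finitely many weight values. Beknazaryan (2021) and Güntürk & Li (2021) studied other small alphabets, and Gühring & Raslan (2020) allowed $O(\log(1/\epsilon))$ bits per weight. Ou et al. (2024) reached the optimal order of memory for Lipschitz functions on an interval with dyadic weights. In all these works the weight values are known. Gonon et al. (2022) bound the effect of rounding the weights, and Soltanalian (2026) accounts for the bits spent on a learned codebook. In such bounds, imprecise values contribute an error term. We know of no earlier approximation theorem in which the error tends to zero while the uncertainty in the codebook stays fixed.

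**Computation with Imprecise Components:** Binas et al. (2016) measure an analog device and train a network for it. Zlokapa et al. (2022) simulate Boolean formulas with noisy neurons. Arbitrary accuracy under a fixed systematic error is known for composite pulses (Brown et al., 2004) and for analog-to-digital conversion (Daubechies et al., 2006; Daubechies & Yılmaz, 2006). Our subtraction adapts common-mode feedback from circuit design, and resembles the annihilation reactions of Chen et al. (2014). We also use the coding of smooth functions by Kolmogorov & Tikhomirov (1959), table lookup in the manner of Lupanov (1958), and shifted grids as in Lu et al. (2021).

## 3 Models and Assumptions

Networks are layered. Hidden units apply $\sigma(z)=\max(0,z)$, and output units are affine. Two units in consecutive layers share at most one connection, and a unit has at most one bias. Connections and biases are both called weights, and absent ones are not counted.

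Every weight carries an index in $\{1,\dots,\lambda\}$. A *codebook* $\theta=(\theta_1<\dots<\theta_\lambda)$ turns a network $N$ into a function $N_\theta$. We say that $N$ *approximates $f$ on $K$* with error $\epsilon$ if
$$|N_\theta(x)-f(x)|\le\epsilon\qquad\text{for all }x\in[0,1]^d\text{ and all }\theta\in K.$$
The class $\mathcal F_{d,n}$ consists of the functions on $[0,1]^d$ whose weak derivatives of orders $0,\dots,n$ are bounded by $1$, where $n\ge1$. A structure is *function-independent* if only the indices depend on $f$.

A codebook is *admissible* if $\theta_1<0<\theta_\lambda$ and $\theta\notin\mathbb Z^\lambda$. A nonempty compact set $K$ is admissible if all its members are. Since these conditions are open, such a $K$ has an admissible compact neighborhood $K'$. Put
$$a=\theta_\lambda,\qquad b=-\theta_1,\qquad r=b/a,$$
and fix an integer $Q\ge2$ such that $a,b,r\in[1/Q,Q]$ on $K'$. We write $\log$ for the binary logarithm, take $0<\epsilon<1$, and put $\ell=\log(2/\epsilon)$. Implied constants may depend on $K,d,n$ unless stated otherwise.

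**Reference networks.** These are the ordinary networks that we simulate. A reference network is layered and has no biases. Its inputs are nonnegative and its outputs are ReLU units. Its weights are known and lie in a fixed finite set $D\subset\mathbb Q$ containing $\pm\frac12,\pm1,\pm2$. Biases can be imitated by carrying along a constant input $1$.

Let $\nu_l$ be the larger of $1$ and the maximal sum of absolute weights entering a unit of layer $l$. Then $\Lambda=\prod_l2\nu_l$ bounds the Lipschitz constant in the maximum norm. With $W\ge2$ weights and depth $L\le W$, we have $\log\Lambda=O(\min\{W,L\log W\})$.

**Virtual layers.** A layer *holds* a vector $h\ge0$ *at scale* $s>0$ if, for each $j$, it contains a sufficiently large constant number of units with output $sh_j$. It holds $h$ *with error* $\eta$ if it holds a vector within $\eta$ of $h$.

Fix a common multiple $G$ of $4Q^3$ and the denominators in $D$. A *virtual layer* is a map
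$$h'_i=\sigma\Big(\sum_j\alpha_{ij}h_j-r\sum_j\beta_{ij}h_j\Big),\tag{1}$$
where the coefficients are bounded nonnegative multiples of $1/G$. It is implemented by $G\alpha_{ij}$ connections of index $\lambda$ and $G\beta_{ij}$ connections of index $1$, taken from distinct copies. This costs $O(1)$ weights per nonzero coefficient and multiplies the scale by $Ga\ge4Q^2$.

Two ordinary layers suffice to hold, at scale $a^2$, the vector
$$(x,1,p),\qquad p_0=1/a,\qquad p_i=Q+\theta_i/a\quad(1\le i\le\lambda).\tag{2}$$
The first layer contains copies of $\sigma(ax_j)$ and $\sigma(a)$. The second forms $a^2x_j$, $a^2$ and $Qa^2+\theta_ia$ from them, and obtains $a$ from a new bias.

## 4 Function-independent Structure

We construct subtraction in Section 4.1, remove the unknown scale in Section 4.2, and state the main theorem in Section 4.3.

### 4.1 Approximation of subtraction

**Proposition 1.** *For $0<\eta\le\frac12$ there is a sequence of virtual layers that maps $u,v\ge0$ to a number $u^*$, such that (i) $0\le u^*-\sigma(u-v)\le\eta\min(u,v)$; (ii) the depth and the number of weights are $O(\log(1/\eta))$; (iii) the width is constant. This holds even if every layer has its own codebook from $K$.*

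*Proof.* One round takes three layers, with ratios $r,r',r''\in[1/Q,Q]$. Carry $u$ and $v$ through the first two layers and compute
$$\begin{aligned}
e&=\sigma(v-rQu),& e'&=\sigma(u-rQv),\\
g&=\sigma(v-2r'Qe),& g'&=\sigma(u-2r'Qe'),\\
u_{\rm new}&=\sigma(u-c),& v_{\rm new}&=\sigma(v-c),
\end{aligned}$$
where $c=r''(g+g')/(4Q^3)$.

By symmetry, suppose $v\le u$. Then $e=0$ and $g=v$. Always $g'\le u$, and if $u\ge2Q^2v$ then $e'\ge u/2$ and $g'=0$. Hence $v\le g+g'\le3Q^2v$, which gives
$$\frac{\min(u,v)}{4Q^4}\le c\le\min(u,v).$$
A round therefore preserves $u-v$ exactly and multiplies $\min(u,v)$ by at most $1-1/(4Q^4)$. Since $u=\sigma(u-v)+\min(u,v)$, it suffices to run $O(\log(1/\eta))$ rounds. ∎

**Proposition 2.** *Consider a reference network with $W$ weights, $U$ units and depth $L$. Let $0<\eta\le1$ and $t=\log(\Lambda/\eta)$. The network can be simulated by virtual layers, such that (i) the error is at most $\eta$ times the largest input; (ii) the depth is $O(Lt)$; (iii) the number of weights is $O(W+Ut)$. Again, every layer may have its own codebook.*

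*Proof.* Write each unit as $\sigma(u-v)$, where $u$ and $v$ collect the positive and the negative terms. Form these sums in one virtual layer and apply Proposition 1 with accuracy $\eta'=\eta/\Lambda$.

Let $X_0$ be the largest input and $X_l=\nu_lX_{l-1}$. The errors satisfy
$$e_l\le\nu_le_{l-1}+\eta'\nu_l(X_{l-1}+e_{l-1}).$$
Thus $e_L\le((1+\eta')^L-1)X_L\le\eta'2^LX_L=\eta X_0$. ∎

### 4.2 Approximation of the output

Proposition 2 delivers its result at a large unknown scale. We cannot remove this scale by approximating a small weight, as one would for a well-chosen codebook. For $\theta=(-\frac32,\frac32)$, every partial derivative of a network of depth $L$ is an integer multiple of $(3/2)^L$. We instead build the output afresh from biases.

**Proposition 3.** *Let $K$ be admissible. There are a number $\eta=2^{-\mathrm{poly}(\ell)}$ and a sub-network with $\mathrm{poly}(\ell)$ weights and layers that have the following property. Let $\theta\in K$ and $y\in[-2,2]$. If the sub-network is attached to a layer holding $(y+2,1,p)$ with error $\eta$, at any scale $s\ge1$, then its output is within $\epsilon$ of $y$.*

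The proof is in Appendix A.2. A non-integer entry lets us generate a decreasing geometric sequence of constants. Their values are unknown to the designer, but the network can calculate them from $p$ and switch on a subset with the desired sum.

### 4.3 Approximation of general functions

**Theorem 1.** *There are $c,C>0$, depending only on $d$ and $n$, such that the following holds for every nonempty compact set $K$ of codebooks.*

*If $K$ is not admissible, some $f\in\mathcal F_{d,n}$ cannot be approximated on $K$ with error below $\frac12$.*

*If $K$ is admissible and $\epsilon\le\epsilon_0(K,d,n)$, one structure approximates every $f\in\mathcal F_{d,n}$ on $K$ with error $\epsilon$, such that (i) the depth is $\mathrm{poly}(\ell)$; (ii) the number of weights is at most $C\epsilon^{-d/n}/\log\lambda$; (iii) the indices occupy at most $C\epsilon^{-d/n}$ bits. Every structure with this approximation property has at least $c\epsilon^{-d/n}/\log\lambda$ weights, even if $K$ is a single point.*

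The proof is in Appendix A.3. The weights that describe $f$ sit in one layer, which needs no calibration. This is why $K$ affects only lower-order terms. As a consequence, $K$ itself need not be known.

**Corollary 1.** *For each $\lambda$, networks satisfying (ii) and (iii) can be chosen from $f$ and $\epsilon$ alone, so that every admissible $\theta$ gives error at most $\epsilon$ whenever $\epsilon\le\epsilon_0(\theta,d,n)$.*

*Proof.* Exhaust the admissible codebooks by compact sets $K_1\subset K_2\subset\cdots$. Choose $\epsilon_j\downarrow0$ with $\epsilon_j\le\epsilon_0(K_j,d,n)$, and use the construction for $K_j$ when $\epsilon_{j+1}<\epsilon\le\epsilon_j$. ∎

## 5 Function-dependent Structure

### 5.1 Approximation of general functions

If the topology may depend on $f$, the endpoint of a connection can carry $\Theta(\ell)$ bits. This saves a logarithmic factor in the number of weights, and no more. The proof is in Appendix A.4.

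**Theorem 2.** *Let $K$ be admissible and $\epsilon\le\epsilon_0(K,d,n)$. The number of weights needed to approximate the hardest $f\in\mathcal F_{d,n}$ on $K$ with error $\epsilon$ lies between $c\,\epsilon^{-d/n}/\log(1/\epsilon)$ and $C\epsilon^{-d/n}/\log(1/\epsilon)$. Here $c,C>0$ depend only on $d$ and $n$.*

### 5.2 Network transformation

A particular target may have a much smaller network than the worst case suggests. Converting it by Proposition 2 would require a calibration for every unit. When all layers share one codebook, it suffices to calibrate the inputs.

**Proposition 4.** *Let a reference network with $W$ weights and depth $L$ compute $\Phi$. There is a sequence of virtual layers such that (i) it maps $(h,rh)$ exactly to $r^L(\Phi(h),r\Phi(h))$; (ii) its depth is $2L$; (iii) it has $O(W)$ weights; (iv) after division by $r^L$, its Lipschitz constant is $\Lambda^{O(1)}$.*

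*Proof.* Consider one reference layer and write $\hat h_j=rh_j$. The first virtual layer keeps $h_j,\hat h_j$ and forms $g_j=\sigma(Qh_j-rh_j)=(Q-r)h_j$. Then $Q\hat h_j-rg_j=r^2h_j$. For a pre-activation $z=\sum_jw_jh_j$ we obtain
$$\begin{aligned}
rz&=\sum_{w_j>0}w_j\hat h_j-r\sum_{w_j<0}|w_j|h_j,\\
r^2z&=\sum_{w_j>0}w_j(Q\hat h_j-rg_j)-r\sum_{w_j<0}|w_j|\hat h_j.
\end{aligned}$$
Both expressions have the form allowed in (1). So the second virtual layer computes $r(\sigma(z),r\sigma(z))$. Divided by $r$, these two layers have Lipschitz constant $O(\nu_l)$. Iterating proves all four claims. ∎

**Theorem 3.** *Let $f:[0,1]^d\to[-2,2]$ be computed by a ReLU network of depth $L$ with $W\ge2$ weights in $D$. If $K$ is admissible, then $f$ can be approximated on $K$ with error $\epsilon$ using*
$$O\big(W+d\min\{W,L\log W\}+d\,\mathrm{poly}(\ell)\big)$$
*weights. The constants depend only on $K$ and $D$. For fixed $d$, the bound is $O(W+\mathrm{poly}(\ell))$.*

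*Proof.* After deleting unused layers we may assume $L=O(W)$. Carry $1$ and $p$ along, use the constant for the biases, and add $2$ to the output. This gives a reference network with $O(W)$ weights that maps $(x,1,p)$ to $(f(x)+2,1,p)$.

Start from (2). For each of its $d+\lambda+2$ entries $h$, form $Qh$ and $(Q-r)h$, and approximate their difference $rh$ by Proposition 1. Then apply Proposition 4. By part (iv), $O(\log\Lambda+\mathrm{poly}(\ell))$ rounds per entry give the accuracy required by Proposition 3. Each reference layer multiplies the scale by $(Ga)^2r\ge1$, so Proposition 3 applies. ∎

## 6 Granularity of the Codebook

Quantization schemes often use one codebook per layer or per unit. The scale of the last layer then cannot be determined in advance. We therefore allow two outputs $N$ and $S$, and require $S>0$ and $|N/S-f|\le\epsilon$ for all inputs and all choices of codebooks.

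**Theorem 4.** *Let $K$ be admissible, and let each layer have its own unknown codebook from $K$.*

*(i) A function computed from $(x,1)$ by a reference network with $W$ weights and $U$ units can be approximated with $O(W+U\log(\Lambda/\epsilon))$ weights.*

*(ii) Suppose $K$ has nonempty interior and $d$ is even. Every network that approximates*
$$F(x)=\tfrac14\sum_{i=1}^{d/2}|x_{2i-1}-x_{2i}|$$
*has at least $c_K\,d\log\frac1{16\epsilon}$ hidden units, where $c_K>0$ depends only on $K$.*

With known weights $\pm\frac12$, the function $F$ is computed exactly with $3d$ weights. With per-layer codebooks, its complexity is $\Theta(d\log(1/\epsilon))$ for $\epsilon\le\min\{1/d,1/32\}$, with constants independent of $d$.

*Proof.* For (i), let the first layer hold $(x,1)$. Apply Proposition 2, carrying the constant to the output $S$.

For (ii), we show that for some choice of codebooks the network is affine on a large symmetric neighborhood of $x^*=(\frac12,\dots,\frac12)$.

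Fix an interior point $\theta$ of $K$. Choose $\gamma\in(0,1]$ so that multiplying the negative entries of $\theta$ by any $\rho\in[1,e^\gamma]$ gives a member of $K$. Give each layer an independent factor $\rho$, with $\ln\rho$ uniform on $[0,\gamma]$.

The pre-activation of a hidden unit is $A-\rho B$, where $A$ and $B$ are nonnegative combinations of $1$ and the outputs of the previous layer. Define the *margin* of the unit as
$$\mu=\frac{|A(x^*)-\rho B(x^*)|}{A(x^*)+\rho B(x^*)},$$
with $\mu=1$ if the denominator vanishes. Condition on the earlier layers. For $\tau\le\frac12$, the event $\mu\le\tau$ confines $\ln\rho$ to an interval of length $2\ln\frac{1+\tau}{1-\tau}\le5\tau$. Hence $\Pr(\mu\le\tau)\le5\tau/\gamma$ for all $\tau>0$, and
$$\mathbb E\ln(1/\mu)\le1+\ln(5/\gamma).\tag{3}$$

Process the hidden units layer by layer. We maintain a convex body $P=-P$ such that all processed units are affine on $x^*+P$. Initially $P=[-\frac12,\frac12]^d$.

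For the next unit, $A$ and $B$ are affine and nonnegative on $x^*+P$. By symmetry, $|A(x^*+h)-A(x^*)|\le A(x^*)$ for $h\in P$, and likewise for $B$. So the linear part $\psi$ of $A-\rho B$ satisfies
$$|\psi(h)|\le Z:=A(x^*)+\rho B(x^*)\qquad(h\in P).$$
Replace $P$ by $P\cap\{|\psi|\le\mu Z\}$. The pre-activation does not change sign there, so the unit is affine.

This step keeps at least a fraction $\mu$ of the volume. That is clear if $\psi=0$. Otherwise we use Brunn's theorem: the $(d-1)$-th root of the volume of parallel hyperplane sections of a convex body is concave on its support. For uniform $h\in P$, the density of $\psi(h)$ is therefore even, nonincreasing on $[0,\infty)$ and supported in $[-Z,Z]$, which proves the claim.

Suppose there are $U$ hidden units. By (3), some choice of codebooks gives a final body with
$$\ln(1/\operatorname{vol}P)\le U\big(1+\ln(5/\gamma)\big).\tag{4}$$
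Both outputs are affine on $x^*+P$. Also $F(x^*)=0$ and $F(x^*+h)=F(x^*-h)$. For $h\in P$ it follows that
$$2\epsilon S(x^*)\ge2N(x^*)=N(x^*+h)+N(x^*-h)\ge2\big(F(x^*+h)-\epsilon\big)S(x^*).$$
Thus $F(x^*+h)\le2\epsilon$, and $|h_{2i-1}-h_{2i}|\le8\epsilon$ for every $i$. So $\operatorname{vol}P\le(16\epsilon)^{d/2}$, and (4) proves (ii). ∎

The lower bound does not use the finiteness of the codebook. It also holds for arbitrary real weights, if the negative weights of each layer share an unknown factor in $[1,e^\gamma]$.

**Proposition 5.** *If $K$ has nonempty interior and each unit has its own unknown codebook from $K$, then no network approximates $f(x)=x_1$ with error below some $\epsilon_K>0$.*

*Proof.* Take an interior point $\theta$. Choose $\gamma\in(0,1]$ so that multiplying its entries by any factors in $[1,1+\gamma]$ gives a member of $K$. Let $x'=(1+\gamma)x^*$.

A first-layer pre-activation has the form $\sum_i\theta_iA_i(x)$, where $A_i$ is a sum of coordinates and possibly $1$. Hence $A_i(x')=\rho_iA_i(x^*)$ for some $\rho_i\in[1,1+\gamma]$. Give this unit the codebook $(\rho_i\theta_i)_i$, and give $\theta$ to all later units. The outputs at $x^*$ now equal the outputs at $x'$ under the common codebook $\theta$. Therefore $2\epsilon\ge f(x')-f(x^*)=\gamma/2$. ∎

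## 7 Discussion

**Comparison with the Upper Bounds:** For fixed $\lambda$, Theorem 1 removes the factor $\log^{1+1/(\lambda-1)}(1/\epsilon)$ from the bound of Ding et al. Theorem 2 improves their function-dependent bound $O(1/\epsilon)$ for $d=n=1$ by a logarithmic factor and covers all $d$ and $n$. Both hold without knowledge of the codebook. On the other hand, our depth is polylogarithmic where theirs is logarithmic, and our lower-order terms are large.

**Comparison with the Lower Bounds:** The lower bounds in Theorems 1 and 2 already hold for one known codebook. On $\mathcal F_{d,n}$, neither choosing the codebook nor knowing it improves the order of the size. The function-independent memory is $\Theta(\epsilon^{-d/n})$ at every fixed bit-width, with asymptotic constants independent of the bit-width.

**The Overhead of an Unknown Codebook:** An additive term in Theorem 3 is necessary. If $K$ has nonempty interior, it contains a rational codebook with an odd common denominator $q$. A network with $W$ weights then has $N_\theta(0)\in q^{-W}\mathbb Z$. So even the constant $\frac12$ needs $\Omega(\log(1/\epsilon))$ weights.

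**Future Work:** We have not determined the best additive term in Theorem 3. In particular, the example in Theorem 4 has about as many inputs as units, so it does not show that per-layer codebooks are strictly more costly than a shared unknown one. It would also be useful to know whether Theorem 1 holds with depth $O(\log(1/\epsilon))$.

## A Proofs

### A.1 Digital computation in reference networks

The maps $\sigma(1-u)$ and $\sigma(u+v-1)$ implement NOT and AND, and keep all values in $[0,1]$. Thus a Boolean circuit with $g$ gates and depth $L$ becomes a reference network with $O(gL)$ weights. A polynomial-time algorithm has polynomial-size circuits (Pippenger & Fischer, 1979). The following lemma supplies their inputs.

**Lemma 1.** *Fix $q$ and $B$. For each $M\ge1$, a reference network with $\mathrm{poly}(M)$ weights maps $(z,1)$, where $z\in[0,B]^q$, to $q+1$ readings. A reading consists of digits in $[0,1]$ and a flag $\varphi\in[0,1]$, such that (i) if $\varphi<1$, the digits are Boolean and encode a point within $O(2^{-M})$ of $z$; (ii) at least one reading has $\varphi=0$.*

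*Proof.* Rescale by a power of two so that $z\in[0,\frac12]^q$. Let $\delta$ be a power of two with $4\delta(q+1)\le1$, and put $\mathrm{clip}(u)=\sigma(u)-\sigma(u-1)$. Reading $k\in\{0,\dots,q\}$ uses
$$\xi_i=z_i+4k\delta2^{-M},\qquad\Delta_i=\operatorname{dist}(2^M\xi_i,\mathbb Z),\qquad\varphi=\max_i\mathrm{clip}(2-\Delta_i/\delta).$$
Here $2\Delta_i$ is the $(M+1)$-fold iterate of the tent map at $\xi_i$. Each coordinate has $\Delta_i<2\delta$ for at most one $k$, which gives (ii).

Starting from $u_0=\xi_i$, compute for $j=1,\dots,M$
$$\omega_j=\mathrm{clip}\big(2^M\delta^{-1}(u_{j-1}-\tfrac12)\big),\qquad u_j=\sigma(2u_{j-1}-\omega_j).$$
If $\varphi<1$, then $\Delta_i>\delta$. By induction, $u_{j-1}$ is the fractional part of $2^{j-1}\xi_i$ and differs from $\frac12$ by more than $\delta2^{-M}$. So $\omega_j$ is the $j$-th binary digit of $\xi_i$. ∎

### A.2 The proof of Proposition 3

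We fix the last stage first, because the earlier stages must compensate for its gain.

**Step 1: the last stage.** Let $q=\lambda+2$. Apply Proposition 2, with accuracy $\epsilon/(10Q^4)$, to a reference network for the maximum of nonnegative numbers $v_0,\dots,v_q$. This takes $T=O(\ell)$ layers and multiplies the scale by exactly $(Ga)^T$.

Connect the result to the output with weight $a$. Also connect $3Q^2$ units $\sigma(a)$ to the output with weight $-b$. Define
$$A(y,\theta)=\frac{y+3Q^2ab}{a^3(Ga)^T},\qquad\eta_0=\frac{\epsilon}{2Q^3(GQ)^T}.$$
For $|y|\le3$ and $\theta\in K'$ we have $0\le A\le4Q^7$. It suffices to produce units, at scale $1$, with
$$\big|a^{-2}\max_kv_k-A(y,\theta)\big|\le\eta_0.\tag{5}$$
Indeed, $a(Ga)^T\max_kv_k$ is then within $\epsilon/2$ of $y+3Q^2ab$ and is at most $5Q^4$. The approximate maximum adds at most $\epsilon/2$ to the error.

**Step 2: small constants.** For each $\theta^*\in K'$ there is a form
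$$\tau(\theta)=n_0+\sum_in_i\theta_i,\qquad n_0,\dots,n_\lambda\in\mathbb Z_{\ge0},$$
with $0<\tau(\theta^*)<1$. To find it, first obtain a negative non-integer. Use $\theta_1^*$ if it is not an integer, and otherwise add a large multiple of $\theta^*_1$ to a non-integer entry. Then add a suitable $n_0$.

Choose $k$ so that $\beta=a\tau^k<\frac12$ at $\theta^*$. By compactness, there are finitely many pairs $(\tau,k)$ and a number $\kappa>0$ such that, at every point of $K'$, one pair has $\tau>0$ and $\kappa\le\beta\le\frac12$.

Fix a pair and a codebook with $\tau>0$. Suppose copies of a constant $c\ge0$ are present in layers $l-k-1,\dots,l-1$. We claim that for $j\le k$, the number $a\tau^jc$ can be formed as a pre-activation in any of the layers $l-k+j,\dots,l$, with $O(1)$ connections and no new bias.

For $j=0$, use one connection of weight $a$. For the inductive step, add $n_0$ disjoint copies of the sum that forms $a\tau^jc$. For each $i$, also add $n_i$ connections of index $i$ from distinct units of the previous layer with value $\sigma(a\tau^jc)=a\tau^jc$. The total is $a\tau^{j+1}c$, as claimed. In particular, layer $l$ can contain $\beta c$.

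A bias gives the constant $a$ in every layer. Repeating the construction gives $a\beta^j$ in every layer from $1+j(k+1)$ onward, for $0\le j\le m$. Do this for all pairs, and list each resulting constant $R$ times, where $R\ge\max(1/\kappa,4Q^8)$ is a fixed integer.

We obtain units $c_1(\theta),\dots,c_J(\theta)$ with $J=O(m)$, computed with $O(m^2)$ weights, depth $O(m)$ and bounded fan-in. For every codebook, including those where a pair is unsuitable, these units are nonnegative. Their values and their Lipschitz constants in $\theta$ are at most $2^{O(m)}$ on $K'$.

For $\theta\in K'$, any number in $[0,4Q^7]$ is within $Q2^{-m}$ of a subset sum of this list. To see this, scan the list in decreasing order and take each entry that fits in the remainder. Consider a pair suitable for $\theta$. If the remainder is at most $Ra\beta^j$ before the copies of $a\beta^j$, then it is less than $a\beta^j\le Ra\beta^{j+1}$ after them. Other entries can only decrease it. The initial remainder is at most $Ra$, so the final one is less than $a\beta^m\le Q2^{-m}$.

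**Step 3: choosing the subset.** Apply Lemma 1 to $(y+2,p)$. A reading with $\varphi<1$ determines rational approximations $\bar y$ and $\bar\theta_i=(\bar p_i-Q)/\bar p_0$, with error $O(2^{-M})$. For large $M$ we have $|\bar y|\le3$ and $\bar\theta\in K'$.

A Boolean circuit evaluates $A(\bar y,\bar\theta)$ and all $c_j(\bar\theta)$ in exact rational arithmetic and performs the scan. It outputs $o_j=0$ for the chosen entries and $o_j=1$ for the others. Its size is $\mathrm{poly}(m,M,T)$, and
$$\Big|\sum_{j:\,o_j=0}c_j(\theta)-A(y,\theta)\Big|\le Q2^{-m}+2^{O(m+T)-M}.$$
Choose $m=O(\ell)$ and then $M=O(\ell)$ so that the right side is at most $\eta_0$.

Simulate this reference network, for all $q+1$ readings, by Proposition 2. Its $\Lambda$ is $2^{\mathrm{poly}(\ell)}$. Hence, for a suitable input error $\eta=2^{-\mathrm{poly}(\ell)}$, we can hold all $o_j$, all flags and the constant $1$ with error $1/(8Q^2)$, using $\mathrm{poly}(\ell)$ weights.

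**Step 4: switching.** Apply the virtual layer $z\mapsto\sigma(4Qz-r\cdot1)$ to every $o_j$ and every flag. Despite the errors, an ideal value $0$ becomes exactly $0$, and an ideal value $1$ becomes at least $1$.

Append $O(m)$ identity virtual layers. They leave room for the constants of Step 2 to be generated in parallel. They also raise the scale $s$ until $bs\ge(a+a^2)\sum_jc_j$ throughout $K$. Denote the actual unit outputs at this point by $\hat o_j$ and $\hat\varphi$. For each reading $k$, compute with ordinary connections
$$g_j=\sigma(ac_j-b\hat o_j),\qquad v_k=\sigma\Big(a\sum_jg_j-b\hat\varphi\Big).$$

If the ideal flag is $1$, then $v_k=0$. If it is less than $1$, the ideal $o_j$ are Boolean and correct, so
$$0\le v_k\le a^2\sum_{j:\,o_j=0}c_j.$$
If it is $0$, the upper bound is attained. Some reading has flag $0$, so (5) follows. ∎

### A.3 The proof of Theorem 1

Put $H=\epsilon^{-d/n}$.

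**Necessity of admissibility.** If $\theta_1\ge0$, then $N_\theta$ is nondecreasing in each variable; take $f=-x_1$. If $\theta_\lambda\le0$, all hidden units vanish and $N_\theta$ is nonincreasing; take $f=x_1$. If $\theta\in\mathbb Z^\lambda$, then $N_\theta(0)\in\mathbb Z$; take $f=\frac12$. In each case the error is at least $\frac12$.

**Lower bound.** For small $\epsilon$, the class $\mathcal F_{d,n}$ contains $2^{cH}$ functions at mutual uniform distance greater than $2\epsilon$, where $c=c(d,n)>0$ (Kolmogorov & Tikhomirov, 1959). For a fixed $\theta$, a structure with $W$ weights computes at most $\lambda^W$ functions. Hence $W\log\lambda\ge cH$.

**Coding the target.** In this step, constants depend only on $d$ and $n$. Consider a dyadic cube $z+2^{-k}[0,1]^d$. Rescale the Taylor polynomial of $f$ at $z$ and round its coefficients. This gives an integer polynomial $P_{k,z}$ of degree less than $n$ with
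$$\big|2^{kn}f(z+2^{-k}u)-P_{k,z}(u)\big|\le C_1\qquad(u\in[0,1]^d).$$
The parent cube has corner $z'=z-2^{-k}e$, where $e\in\{0,1\}^d$. The polynomial
$$P_{k,z}(u)-2^nP_{k-1,z'}\big((u+e)/2\big)$$
has integer coefficients and is bounded by $(1+2^n)C_1$ on $[0,1]^d$. By equivalence of norms, it is described by $O(1)$ bits. The same is true of $P_{0,0}$.

Store these bits for all levels up to the first $k$ with $C_12^{-kn}\le\epsilon/4$. Use one table for each level and bit position. There are $O(\ell)$ tables, with at most $C_2H$ bits in total.

Given a point $\bar x\in[0,1)^d$ with $O(\ell)$ digits, read one bit from each table, at the address of the cube containing $\bar x$. From these bits, a polynomial-time algorithm recovers $f(\bar x)$ within $\epsilon/4$. The addresses and the algorithm do not depend on $f$.

**Addressing.** Apply Lemma 1 to $x$ with $M=O(\ell)$, and move each encoded point to the nearest grid point $\bar x\in[0,1)^d$. Choose $M$ so that $|f(\bar x)-f(x)|\le\epsilon/4$ whenever $\varphi<1$. Each of the $d+1$ readings gets its own copy of the tables.

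Pack $w=\lfloor\log\lambda\rfloor$ bits into an index. A table of $B$ bits becomes an $E\times E$ array of indices $I(i,j)$, where $E=\lceil\sqrt{B/w}\rceil$. A first reference network computes the readings and, for each table, the indicator vector $(e_j)$ of the required column. It also carries $1$ and $p$.

**The table layer.** This is an ordinary layer. Row unit $i$ receives a connection of index $I(i,j)$ from $e_j$ for each $j$. It also receives $Q$ connections of index $\lambda$ from copies of the constant. All other values are passed on with weight $a$.

The scale is thus multiplied by $a$. If column $j$ is selected, row unit $i$ has the scaled value
$$Q+\theta_{I(i,j)}/a=p_{I(i,j)}.$$
One more layer of weights $a$ makes the required copies. A table costs $E^2+O(E)$ weights.

**Decoding.** By compactness, the numbers $p_1,\dots,p_\lambda$ differ from each other by at least some power of two $\gamma>0$ throughout $K$. For a row value $u$, the unit $\sigma(1-|u-p_k|/\gamma)$ therefore indicates whether the stored index is $k$. Its value lies in $[0,1]$ for every $u$.

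A second reference network forms these indicators, selects the required bits and runs the recovery algorithm. Each reading yields a binary number $Y$, which lies in $[0,4]$ even if its digits are not Boolean. If $\varphi<1$, then $|Y-f(x)-2|\le\epsilon/2$. Define $y+2$ as the maximum of $\sigma(Y-4\varphi)$ over all readings. By Lemma 1, $|y-f(x)|\le\epsilon/2$.

**Complexity.** Both reference networks have $\sqrt H\,\mathrm{poly}(\ell)$ weights and depth $\mathrm{poly}(\ell)$. Together with the table layer, they amplify errors by at most $2^{\mathrm{poly}(\ell)}$. Starting from (2), Proposition 2 therefore simulates them to the accuracy required by Proposition 3 with $\sqrt H\,\mathrm{poly}(\ell)$ weights. The final scale is at least $1$. Apply Proposition 3 with error $\epsilon/2$.

The depth is $\mathrm{poly}(\ell)$, and the number of weights is at most
$$\frac{(d+1)C_2H}{\lfloor\log\lambda\rfloor}+\sqrt H\,\mathrm{poly}(\ell).$$
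For small $\epsilon$ the first term dominates, and its constant is independent of $K$. Only the indices $I(i,j)$ depend on $f$. ∎

### A.4 The proof of Theorem 2

For the upper bound, follow Appendix A.3 with words of $w=\lfloor\frac14\log H\rfloor$ bits. Replace row unit $i$ by $2^w$ units $(i,\omega)$, one for each word $\omega$. For every $i$, connect $e_j$ with weight $a$ to the single unit $(i,\omega)$ for which $\omega$ is the word stored at position $(i,j)$.

These units directly indicate the stored words. The tables still use $E^2$ connections each, and the rest of the network has $H^{3/4}\mathrm{poly}(\ell)$ weights. The total is at most
$$\frac{(d+1)C_2H}{\lfloor\frac14\log H\rfloor}+H^{3/4}\mathrm{poly}(\ell),$$
which gives the upper bound for small $\epsilon$.

For the lower bound, fix $\theta\in K$. After unused units are deleted, a network with at most $W$ weights has at most $W+1$ non-input units. It is determined by the endpoints and the index of each weight. So these networks compute at most $(W+1)\big(\lambda(W+d+2)^2\big)^W$ functions. This number must be at least $2^{cH}$. For small $\epsilon$, it follows that $W\ge c'H/\log H$, with $c'>0$ depending only on $d$ and $n$. ∎
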